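\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathfrak{O}}
\newcommand{\Ram}{\mathrm{Ram}}
\newcommand{\fess}{\textsc{fess}}
\newcommand{\pair}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title[Set systems: finite elasticity and cluster points]{Set systems: finite elasticity, continuous deformations, and cluster points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Akama proved that a monotone, continuous function between Cantor spaces sends set systems of finite elasticity to set systems of finite elasticity. His proof represents the function by positive Boolean formulas, and then applies Hall's marriage theorem and a theorem of Kanazawa that rests on K\"onig's lemma. We give a proof of a few lines which needs none of these steps: it takes one cluster point of one sequence. The closure theorems of Wright and Kanazawa become corollaries. We also derive Akama's Ramsey bound on the order type of the image from a single coloring. Examples show that two side conditions, left implicit in the original statements, are necessary.
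\end{abstract}

\maketitle

\section{Introduction}

A set system $\cL$ has \emph{finite elasticity} if there are no infinite sequences $t_0,t_1,\ldots$ and $L_1,L_2,\ldots\in\cL$ such that
\[
\{t_0,\ldots,t_{j-1}\}\subseteq L_j\not\ni t_j\qquad(j\ge1).
\]
We then call $\cL$ an \fess. The notion comes from computational learning theory, where it guarantees that an indexed family of recursive languages can be learned from positive data~\cite{Wright,MSW}.

Many operations preserve finite elasticity. Wright~\cite{Wright} treated elementwise unions by Ramsey's theorem. Moriyama--Sato~\cite{MS} treated intersection, concatenation and Kleene-closure. Kanazawa~\cite{Kanazawa} treated inverse images under finitely branching relations by K\"onig's lemma. The main theorem of Akama~\cite[Section~4]{Akama}, restated in \cite[Proposition~1]{Akama2}, unifies such results:
\begin{quote}
\emph{The image of an \fess\ under a monotone, continuous function $\op$ between Cantor spaces is an \fess.}
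\end{quote}
His proof has three steps.
\begin{itemize}
\item By compactness, each condition ``$s\in\op(M)$'' is rewritten as a finite disjunction of conditions ``$v\subseteq M$'' with $v$ finite.
\item The conjunctions ``$v\subseteq M$'' are handled by the marriage theorem.
\item The disjunctions are handled by Kanazawa's theorem.
\end{itemize}
When each disjunction has at most $n$ terms, he also bounds the order type of the image by a Ramsey number~\cite[Section~5]{Akama}. For this he splits the function into $n$ parts, applies the marriage theorem to each, and recombines them by a lemma on elementwise unions. We consider two questions.

\begin{question}\label{q1}
Does the theorem follow directly from monotonicity and continuity, without decomposing the function?
\end{question}

\begin{question}\label{q2}
Can the Ramsey bound be proved without splitting and recombining?
\end{question}

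For Question~\ref{q1}, the answer is yes (Theorem~\ref{thm:main}). Suppose that the sets $\op(M_1),\op(M_2),\ldots$ witness infinite elasticity, and let $M$ be a cluster point of $M_1,M_2,\ldots$. Then no $M_j$ contains $M$, although every finite subset of $M$ lies in some $M_j$. This is impossible in an \fess.

The last implication is the familiar greedy argument by which finite elasticity yields finite characteristic sets (see the survey~\cite{LZZ}); we repeat it in full. The closest precedent we know for the limit argument is in model theory. Martin-Pizarro--Ziegler~\cite[Lemma~2.2, Fact~2.5]{MPZ} characterize the descending chain condition for an intersection-closed family by ultrafilters, and deduce the known fact that the condition passes to finite unions. That fact, or Ramsey's theorem used as in~\cite{Wright}, can replace the third step above, but either route still starts from the Boolean representation. Our cluster point plays the role of their ultrafilter. The simplification is to evaluate $\op$ at this point. Compactness, which was already needed for the first step, then proves the whole theorem, and no separate argument for conjunctions or disjunctions remains.

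For Question~\ref{q2}, the answer is also yes (Theorem~\ref{thm:ramsey}). We apply the coloring idea of Wright and Akama directly to the sets $v$.

Two points about the statements in~\cite{Akama} need care.
\begin{itemize}
\item The preservation theorem is worded there for a function on an arbitrary subspace of a Cantor space, while the proof treats the subspace as compact. Without compactness the statement is false (Example~\ref{eg:closed}), and in~\cite{Akama2} the domain is the whole Cantor space. We allow every compact subspace. We also cover functions given by positive Boolean formulas on an arbitrary domain (Corollary~\ref{cor:relation}).
\item In two boundary cases, the bound on the order type requires $\op(\emptyset)=\emptyset$ (Example~\ref{eg:empty}). We assume this only in those two cases.
\end{itemize}

Section~\ref{sec:pre} fixes the terminology. Section~\ref{sec:main} proves the preservation theorem and derives the closure properties. Section~\ref{sec:ramsey}, on which Section~\ref{sec:main} does not depend, proves the bound on order types.

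\section{Preliminaries}\label{sec:pre}

We write $P(U)$ for the power set of $U$, and $[U]^{<\omega}$ for the class of its finite subsets. A \emph{set system} over $U$ is a subclass of $P(U)$. The sets $U$ and $S$ below may have any cardinality.

\subsection{Cantor spaces}

We identify $P(U)$ with the product $\{0,1\}^U$ of discrete spaces. For finite $A\subseteq U$, the class $\{N\;;\;A\subseteq N\}$ is clopen. By Tychonoff's theorem, every closed $\cK\subseteq P(U)$ is compact. Hence every sequence $M_1,M_2,\ldots$ in $\cK$ has a \emph{cluster point} $M\in\cK$, that is, a point each of whose neighborhoods contains $M_j$ for infinitely many $j$. (For countable $U$, as in language theory, a diagonal subsequence provides one.)

A function $\op:\cK\to P(S)$ is \emph{monotone} if $M\subseteq N$ implies $\op(M)\subseteq\op(N)$ for all $M,N\in\cK$. For $\cM\subseteq\cK$, put $\op[\cM]:=\{\op(M)\;;\;M\in\cM\}$.

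\subsection{Order types of set systems}

In a well-founded tree $T$ of finite sequences, the rank of a node is the least ordinal greater than the ranks of its immediate extensions. The \emph{order type} $|T|$ is the rank of the root. If $T$ is not well-founded, put $|T|:=\infty$. For finite $m$, we have $|T|\ge m$ exactly when $T$ contains a sequence of length $m$. Induction on rank gives the following.

\begin{fact}\label{fact:tree}
If a map $T\to T'$ preserves lengths and initial segments, then $|T|\le|T'|$.
\end{fact}

\begin{definition}[\cite{Akama}]
A \emph{production sequence} of $\cL$ is a finite or infinite sequence $\pair{t_0}{L_1},\pair{t_1}{L_2},\ldots$ with $L_j\in\cL$ such that $t_i\in L_j$ for $i<j$, and $t_j\notin L_j$, whenever these terms occur. The \emph{order type} $\dim\cL$ is that of the tree of finite production sequences.
\end{definition}

Thus $\cL$ is an \fess\ if and only if it has no infinite production sequence.

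\section{Continuous deformations and cluster points}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cK\subseteq P(U)$ be closed, for instance $\cK=P(U)$, and let $\op:\cK\to P(S)$ be monotone and continuous. If $\cM\subseteq\cK$ is an \fess, so is $\op[\cM]$.
\end{theorem}

\begin{proof}
Otherwise there are $s_0,s_1,\ldots\in S$ and $M_1,M_2,\ldots\in\cM$ with
\[
\{s_0,\ldots,s_{j-1}\}\subseteq\op(M_j)\not\ni s_j\qquad(j\ge1).
\]
Let $M\in\cK$ be a cluster point of $M_1,M_2,\ldots$. For each $j\ge1$, the closed set $\{N\in\cK\;;\;s_j\in\op(N)\}$ contains $M_{j+1},M_{j+2},\ldots$, and hence $M$. So $s_j\in\op(M)\setminus\op(M_j)$, and by monotonicity there is $y_j\in M\setminus M_j$.

Every finite $A\subseteq M$ is contained in some $M_j$, because $\{N\;;\;A\subseteq N\}$ is a neighborhood of $M$. So, starting from $j_0:=1$, we can choose $j_1,j_2,\ldots$ in turn with
\[
\{y_{j_0},\ldots,y_{j_{k-1}}\}\subseteq M_{j_k}\qquad(k\ge1).
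\]
Since $y_{j_k}\notin M_{j_k}$, this contradicts the finite elasticity of $\cM$.
\end{proof}

The relational form of the theorem follows at once. A relation $R\subseteq S\times[U]^{<\omega}$ is \emph{finitely branching} if $\{v\;;\;R(s,v)\}$ is finite for each $s$. Put
\[
\op_R(M):=\{s\in S\;;\;\exists v\subseteq M.\ R(s,v)\}\qquad(M\subseteq U).
\]
In~\cite{Akama}, the system $\op_R[\cM]$ is written $\widetilde{R^{-1}}[[\cM]]$.

\begin{corollary}[\cite{Akama}]\label{cor:relation}
If $R$ is finitely branching and $\cM\subseteq P(U)$ is an \fess, so is $\op_R[\cM]$.
\end{corollary}

\begin{proof}
The function $\op_R$ is monotone on $P(U)$. It is continuous because each of its coordinates depends on finitely many coordinates of the argument.
\end{proof}

Kanazawa's theorem is the case in which every $v$ is a singleton. Akama's result on $\{[M]^{<\omega}\;;\;M\in\cM\}$ is the case in which $R$ is the identity relation on $[U]^{<\omega}$. Operations with several arguments reduce to Theorem~\ref{thm:main} through disjoint unions, as in~\cite{Kanazawa}.

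\begin{corollary}\label{cor:several}
Let $\op:P(U_1)\times\cdots\times P(U_r)\to P(S)$ be continuous, and monotone in each argument. If each $\cM_k\subseteq P(U_k)$ is an \fess, so is $\op[\cM_1\times\cdots\times\cM_r]$.
\end{corollary}

\begin{proof}
We may take the $U_k$ disjoint and identify the domain with $P(U_1\cup\cdots\cup U_r)$. By Theorem~\ref{thm:main}, it suffices to see that $\cM_1\times\cdots\times\cM_r$ is then an \fess. In an infinite production sequence $\pair{t_0}{L_1},\pair{t_1}{L_2},\ldots$ of it, some $U_k$ would contain $t_i$ for infinitely many indices $i_0<i_1<\cdots$. Then $\pair{t_{i_0}}{L_{i_1}\cap U_k},\pair{t_{i_1}}{L_{i_2}\cap U_k},\ldots$ would be an infinite production sequence of $\cM_k$.
\end{proof}

This covers union, intersection, concatenation, shuffle-product, Kleene-closure and shuffle-closure of languages. Each operation is monotone, and whether a word $w$ belongs to the result depends only on which of the finitely many subsequences of $w$ belong to the arguments.

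The closedness of $\cK$ cannot be omitted from Theorem~\ref{thm:main}.

\begin{example}\label{eg:closed}
The \fess\ $\cM=\{\{x\}\;;\;x\in\mathbb N\}$ is both a discrete subspace of $P(\mathbb N)$ and an antichain. So every function with domain $\cM$ is continuous and monotone. The function $\{x\}\mapsto\{0,\ldots,x\}$, which \cite{Akama} considers for another topology, maps $\cM$ onto an infinite ascending chain. Such a chain is not an \fess.
\end{example}

\section{The order types of the deformed set systems}\label{sec:ramsey}

Let $\Ram(l;n)$ be the least $N$ such that every $n$-coloring of the edges of the complete graph on $N$ vertices has a monochromatic clique of size $l$. It exists by Ramsey's theorem~\cite{GRS}. Following~\cite{Akama}, put $\Ram(l;1):=l$ for infinite ordinals $l$ as well. Akama's bound is
\begin{equation}\label{eq:bound}
\dim\op_R[\cM]+1<\Ram(\dim\cM+2;\,n),
\end{equation}
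where $n$ bounds the branching of $R$, and $\dim\cM$ is finite or $n=1$. If $n=1$ or $\dim\cM=0$, then \eqref{eq:bound} says just that $\dim\op_R[\cM]\le\dim\cM$.

\begin{theorem}\label{thm:ramsey}
Let $\cM\subseteq P(U)$ be an \fess\ with $d:=\dim\cM$, let $n\ge1$, and let $R\subseteq S\times[U]^{<\omega}$ satisfy $\#\{v\;;\;R(s,v)\}\le n$ for all $s$.
\begin{enumerate}
\item If $n\ge2$ and $1\le d<\omega$, then \eqref{eq:bound} holds.
\item Suppose $\op_R(\emptyset)=\emptyset$. If $n=1$ or $d=0$, then $\dim\op_R[\cM]\le d$. For $n=1$, equality holds if for every $y\in\bigcup\cM$ there is $\xi(y)\in S$ with $R(\xi(y),\{y\})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $m:=\Ram(d+2;n)-1\ge2$. If \eqref{eq:bound} fails, there is a production sequence
\[
\pair{s_0}{\op_R(M_1)},\ldots,\pair{s_{m-1}}{\op_R(M_m)}\qquad(M_j\in\cM).
\]
For $1\le i<m$, list the sets $v$ with $R(s_i,v)$ as $v_{i,k}$ $(k\in\mathbb Z/n\mathbb Z)$, allowing repetitions. For $1\le i<j\le m$, choose a color $c(i,j)$ with $v_{i,c(i,j)}\subseteq M_j$. Add a vertex $0$, with $c(0,1):=0$ and $c(0,j):=c(1,j)+1$ for $2\le j\le m$.

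There is a monochromatic clique of size $d+2\ge3$ in $\{0,\ldots,m\}$. It cannot contain both $0$ and $1$, since $c(0,j)\ne c(1,j)$ for $j\ge2$. If it contains $0$, replace $0$ by $1$. In either case we obtain $1\le i_0<\cdots<i_{d+1}\le m$ and colors $k_0,\ldots,k_d$ such that $c(i_a,i_b)=k_a$ whenever $a<b$.

For $a\le d$ we have $s_{i_a}\notin\op_R(M_{i_a})$, so we can pick $y_a\in v_{i_a,k_a}\setminus M_{i_a}$. By the choice of the colors, $y_a\in M_{i_b}$ for all $b>a$. Hence $\pair{y_0}{M_{i_1}},\ldots,\pair{y_d}{M_{i_{d+1}}}$ is a production sequence of $\cM$ of length $d+1$, a contradiction.

\medskip
(2) If $d=0$, then $\cM\subseteq\{\emptyset\}$, so $\op_R[\cM]\subseteq\{\emptyset\}$ has order type $0$.

Let $n=1$, and write $v(s)$ for the unique $v$ with $R(s,v)$, if there is one. It is nonempty because $\op_R(\emptyset)=\emptyset$. Fix a linear order on $U$, and fix a preimage $M(L)\in\cM$ of each $L\in\op_R[\cM]$. Given a production sequence $\pair{s_0}{L_1},\ldots,\pair{s_{m-1}}{L_m}$ of $\op_R[\cM]$, put
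\[
y_0:=\min v(s_0),\qquad y_i:=\min\bigl(v(s_i)\setminus M(L_i)\bigr)\quad(1\le i<m).
\]
The latter sets are nonempty because $s_i\notin L_i$. For $i<j$ we have $y_i\in v(s_i)\subseteq M(L_j)$. So $\pair{y_0}{M(L_1)},\ldots,\pair{y_{m-1}}{M(L_m)}$ is a production sequence of $\cM$. This assignment preserves lengths and initial segments, and Fact~\ref{fact:tree} gives the inequality.

If $\xi$ exists, then $\xi(y)\in\op_R(M)$ is equivalent to $y\in M$. So the termwise map $\pair{y}{M}\mapsto\pair{\xi(y)}{\op_R(M)}$ preserves production sequences, and Fact~\ref{fact:tree} gives the reverse inequality.
\end{proof}

The hypothesis $\op_R(\emptyset)=\emptyset$ is needed in both cases of (2).

\begin{example}\label{eg:empty}
For $R=\{(0,\{0\}),(1,\emptyset)\}$ and $\cM=\{\emptyset,\{0\}\}$, we have $n=1$ and $\dim\cM=1$, while $\op_R[\cM]=\{\{1\},\{0,1\}\}$ has order type $2$. For $R=\{(1,\emptyset)\}$ and $\cM=\{\emptyset\}$, we have $\dim\cM=0$, while $\op_R[\cM]=\{\{1\}\}$ has order type $1$. In the latter case \eqref{eq:bound} fails for every $n$.
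\end{example}

\end{document}
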